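# A SHORT PROOF OF FINITE TERMINATION OF THE PROXIMAL POINT ALGORITHM IN UNIFORMLY SMOOTH BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, elementary proof of the theorem of Matsushita and Xu that the proximal point algorithm, with parameters bounded away from zero, terminates for a maximal monotone and paramonotone operator whose zero set is nonempty and satisfies their sharpness condition. The Banach space is assumed to be uniformly smooth. Uniform convexity, which the original proof requires, is not used.

## 1. Introduction

Let $T$ be a monotone operator from a smooth Banach space $E$ into the subsets of its dual $E^*$, and let $S$ be the set of solutions of

$$0\in T(u). \tag{1.1}$$

The proximal point algorithm, which goes back to Martinet [13] and Rockafellar [17], starts from $x_1\in E$ and solves successively

$$J(x_n)-J(x_{n+1})\in r_nT(x_{n+1})\qquad(n=1,2,\dots), \tag{1.2}$$

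where $J$ is the duality mapping and $r_n>0$. If $T$ is maximal monotone and $E$ is also reflexive and strictly convex, this is the iteration $x_{n+1}=(J+r_nT)^{-1}J(x_n)$. The question considered here is when the iterates reach $S$ after finitely many steps.

Rockafellar [17] in Hilbert spaces, and Kassay [11] in Banach spaces, obtained finite termination from the hypothesis $0\in\operatorname{int}T(u)$, which forces $S=\{u\}$. For convex programs in $\mathbb R^n$, Ferris [8] allowed larger solution sets by means of a condition equivalent to weak sharpness of the minima [6]. Matsushita and Xu [14] carried this condition over to operators: every normal vector to $S$ of sufficiently small norm should be a value of $T$ at some point of $S$. Their main result [14, Theorem 4.3] is that (1.2) then terminates, provided that $E$ is uniformly smooth and uniformly convex, $T$ is maximal monotone and paramonotone, $S\ne\emptyset$ and $\liminf r_n>0$. Later work treats convex minimization [15] and, with a bound on the number of steps, variational inequalities in Hilbert spaces [2].

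The proof in [14] first shows that $T$ takes no small values outside $S$. It then follows [9] through three limit relations,

$$\phi(x_{n+1},x_n)\to0,\qquad \|x_{n+1}-x_n\|\to0,\qquad \|J(x_{n+1})-J(x_n)\|\to0,$$

where $\phi$ is the Bregman distance of the squared norm. The first comes from a resolvent inequality of Kohsaka and Takahashi [12]. The second requires a proposition of Kamimura and Takahashi [10], which rests on the inequalities of Zălinescu [21] and H.-K. Xu [20] for uniformly convex spaces. The third requires the uniform continuity of $J$ on bounded sets.

The aim of this paper is to prove the theorem without these three relations or the results behind them. We never estimate the distance between two iterates. Sharpness attaches a unit vector $e$ to each iterate $x_{n+1}\notin S$, and we evaluate one algebraic identity at the point $x_{n+1}+\delta e$. This yields a gain proportional to $\delta$, against a loss that is $o(\delta)$ by the definition of uniform smoothness. Hence, for a fixed $u\in S$, each step ending outside $S$ lowers the nonnegative number $\phi(u,x_n)$ by at least a fixed amount. The argument dispenses with uniform convexity and bounds the number of such steps. The same identity gives the second theorem of [14], on termination in one step.

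The ingredients have the following sources. Lemma 3.1 is the argument of [14, Lemmas 3.3 and 3.5], except that we keep the direction $e$ instead of passing to norms. The identity is the four-point identity for Bregman distances; see [4]. Testing at a displaced point is the classical way to pass from smoothness of a convex function to convexity of its conjugate; see [21, 3, 18] and [16, Theorem 2.1.5]. Counting steps by a fixed decrease occurs, in Hilbert spaces, in [2, Theorem 4.6]. Our contribution is the observation that a single displacement, in the direction supplied by sharpness, replaces the whole asymptotic part of the proof.

## 2. Basic definitions and preliminaries

All spaces are real, $\langle x,x^*\rangle$ is the value of $x^*\in E^*$ at $x\in E$, and $B^*(0,\alpha)$ is the closed ball of radius $\alpha$ about the origin of $E^*$. We use only the following textbook material; see [7, 19].

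In a *smooth* Banach space $E$, each $x$ determines a unique $J(x)\in E^*$ with $\langle x,J(x)\rangle=\|x\|^2=\|J(x)\|^2$. The mapping $J$ is homogeneous, and for unit vectors $x,y$,

$$\lim_{t\to0}\frac{\|x+ty\|-\|x\|}{t}=\langle y,J(x)\rangle. \tag{2.1}$$

The space is *uniformly smooth* if this convergence is uniform in the unit vectors $x,y$. Such a space is reflexive.

Let $C$ be a nonempty closed convex subset of a smooth reflexive space. Its normal cone at $p\in C$ is

$$N_C(p)=\{y^*\in E^*:\langle y-p,y^*\rangle\le0\text{ for all }y\in C\}.$$

By reflexivity, each $z\notin C$ has at least one nearest point $p\in C$. Differentiating $\|z-p-t(y-p)\|$ at $t=0^+$, for $y\in C$, gives

$$J(z-p)\in N_C(p). \tag{2.2}$$

An operator $T:E\to2^{E^*}$ is *monotone* if $\langle x-y,x^*-y^*\rangle\ge0$ whenever $x^*\in T(x)$ and $y^*\in T(y)$. It is *paramonotone* if, in addition, equality implies $x^*\in T(y)$ and $y^*\in T(x)$. A monotone operator is *maximal* if it has no proper monotone extension, and in that case $T^{-1}(0)$ is closed and convex.

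As in [1], put $\phi(y,x)=\|y\|^2-2\langle y,J(x)\rangle+\|x\|^2$. Then $\phi(x,x)=0$ and

$$(\|y\|-\|x\|)^2\le\phi(y,x)\le(\|y\|+\|x\|)^2. \tag{2.3}$$

The following standard fact restates uniform smoothness for the squared norm. We include the verification.

**Proposition 2.1.** *Let $E$ be uniformly smooth and let $M,\epsilon>0$. There is $\delta>0$ such that $\phi(z+\delta e,z)\le\epsilon\delta$ whenever $\|z\|\le M$ and $\|e\|=1$.*

*Proof.* Let $0<\delta\le\epsilon/2$ and write $\|z+\delta e\|=\|z\|+\delta q$, so that $|q|\le1$. Then

$$\phi(z+\delta e,z)/\delta=2\big(\|z\|q-\langle e,J(z)\rangle\big)+\delta q^2 .$$

The last term is at most $\epsilon/2$, and so is the first if $\|z\|\le\epsilon/8$. Otherwise $q$ is the quotient in (2.1) for $x=z/\|z\|$, $y=e$ and $t=\delta/\|z\|<8\delta/\epsilon$. The first term is then at most $2M|q-\langle e,J(x)\rangle|$, which is below $\epsilon/2$ for small $\delta$, uniformly in $z$ and $e$. $\square$

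## 3. Lemmas

Write $S=T^{-1}(0)$. The sharpness condition of Matsushita and Xu [14, (3.2)] requires that, for some $\alpha>0$,

$$B^*(0,\alpha)\cap\bigcup_{x\in S}N_S(x)\subset\bigcup_{x\in S}T(x). \tag{3.1}$$

This condition and paramonotonicity enter only through the first lemma.

**Lemma 3.1.** *Let $E$ be smooth and reflexive, and let $T$ be a paramonotone operator such that $S$ is nonempty, closed and convex and (3.1) holds. If $z\notin S$ and $z^*\in T(z)$, then $\langle e,z^*\rangle\ge\alpha$ for some unit vector $e$.*

*Proof.* Let $p$ be a point of $S$ nearest to $z$, and put $e=(z-p)/\|z-p\|$ and $y^*=\alpha J(e)$. By (2.2), $y^*\in N_S(p)$, so (3.1) gives $w\in S$ with $y^*\in T(w)$. The number $\langle w-p,y^*\rangle$ is nonpositive because $y^*\in N_S(p)$, and nonnegative by monotonicity because $0\in T(p)$. Paramonotonicity therefore yields $y^*\in T(p)$. Monotonicity at $z$ and $p$ now gives $\langle e,z^*\rangle\ge\langle e,y^*\rangle=\alpha$. $\square$

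The second lemma is our only estimate for a proximal step.

**Lemma 3.2.** *Let $E$ be smooth, let $T$ be monotone, and let $u\in S$. If $r>0$ and $J(x)-J(z)\in rT(z)$, then for every $h\in E$,*

$$\phi(u,x)-\phi(u,z)\ \ge\ 2\langle h,J(x)-J(z)\rangle-\phi(z+h,z). \tag{3.2}$$

*Proof.* Expanding the definition of $\phi$ gives

$$\phi(u,x)-\phi(u,z)=2\langle z+h-u,J(x)-J(z)\rangle+\phi(z+h,x)-\phi(z+h,z).$$

Here $\langle z-u,J(x)-J(z)\rangle\ge0$ by monotonicity, and $\phi(z+h,x)\ge0$ by (2.3). $\square$

## 4. Finite termination of the proximal point algorithm

We can now prove the main theorem.

**Theorem 4.1.** *Let $E$ be a uniformly smooth Banach space, and let $T:E\to2^{E^*}$ be a paramonotone operator such that $S=T^{-1}(0)$ is nonempty, closed and convex and (3.1) holds. Let $\{x_n\}$ satisfy (1.2), where $r_n>0$ and $\liminf_{n\to\infty}r_n>0$. Then $x_n\in S$ for all sufficiently large $n$.*

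*Proof.* Fix $u\in S$, and put $a_n=\phi(u,x_n)\ge0$ and $r=\inf_n r_n>0$. By (3.2) with $h=0$, the sequence $\{a_n\}$ is nonincreasing. Hence $\|x_n\|\le M:=\|u\|+\sqrt{a_1}$ by (2.3). Choose $\delta$ by Proposition 2.1 for this $M$ and $\epsilon=r\alpha$.

If $x_{n+1}\notin S$, Lemma 3.1 gives a unit vector $e$ with $\langle e,J(x_n)-J(x_{n+1})\rangle\ge r_n\alpha\ge r\alpha$. Then (3.2) with $h=\delta e$ yields

$$a_n-a_{n+1}\ \ge\ 2r\alpha\delta-r\alpha\delta\ =\ r\alpha\delta .$$

This can happen for at most $a_1/(r\alpha\delta)$ values of $n$. $\square$

*Remark 4.2.* Theorem 4.1 contains [14, Theorem 4.3]. Indeed, the zero set of a maximal monotone operator is closed and convex, and the iterates $x_{n+1}=(J+r_nT)^{-1}J(x_n)$ satisfy (1.2). The hypothesis $S\neq\emptyset$ is tacit in [14], where the proof begins by choosing a point of $S$, and the conclusion is impossible without it.

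*Remark 4.3.* In a Hilbert space, $\phi(y,x)=\|y-x\|^2$, so we may take $\delta=r\alpha$. With $u$ the point of $S$ nearest to $x_1$, the proof shows that at most $d(x_1,S)^2/(r\alpha)^2$ steps end outside $S$, where $d$ denotes distance. This is the form of the bound obtained for variational inequalities in [2, Theorem 4.6].

The two lemmas also show that a single step suffices when the parameter is large. Uniform smoothness is not needed for this.

**Theorem 4.4.** *Let $E$ be a smooth and reflexive Banach space, let $T$ satisfy the hypotheses of Theorem 4.1, and let $u\in S$. If $J(x)-J(z)\in rT(z)$ and $r>2(\|x\|+\|u\|)/\alpha$, then $z\in S$.*

*Proof.* By (3.2) with $h=0$, we have $\phi(u,z)\le\phi(u,x)$, so $\|z\|\le\|x\|+2\|u\|$ by (2.3). If $z\notin S$, Lemma 3.1 gives

$$r\alpha\le\|J(x)-J(z)\|\le\|x\|+\|z\|\le2(\|x\|+\|u\|),$$

contrary to the choice of $r$. $\square$

Taking $z=(J+r_nT)^{-1}J(x)$ with $r_n\to\infty$ recovers [14, Theorem 4.4].

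## 5. Applications in optimization

We close with convex minimization. The following statement contains [14, Theorems 5.1 and 5.2]; see also [15].

**Theorem 5.1.** *Let $E$ be a smooth and reflexive Banach space, and let $f:E\to\mathbb R\cup\{\infty\}$ be proper, convex and lower semicontinuous. Suppose that its set $S$ of minimizers is nonempty and that, for some $\alpha>0$,*

$$f(y)\ge\min f+\alpha\,d(y,S)\quad\text{for all }y\in E. \tag{5.1}$$

*For $x\in E$ and $r>0$, let $Q_r(x)$ be the set of minimizers of*

$$y\mapsto f(y)+\frac1{2r}\|y\|^2-\frac1r\langle y,J(x)\rangle .$$

(i) *If $E$ is uniformly smooth, $x_{n+1}\in Q_{r_n}(x_n)$ for all $n$ and $\liminf r_n>0$, then $x_n\in S$ for all sufficiently large $n$.*

(ii) *If $u\in S$ and $r>2(\|x\|+\|u\|)/\alpha$, then $Q_r(x)\subset S$.*

*Proof.* The subdifferential $T=\partial f$ is monotone and has zero set $S$. The optimality condition for $z\in Q_r(x)$ is $J(x)-J(z)\in r\,\partial f(z)$. Beyond monotonicity, the proofs in Section 4 use only the conclusion of Lemma 3.1, which here follows from a standard estimate. If $z\notin S$, $z^*\in\partial f(z)$ and $p$ is a point of $S$ nearest to $z$, then (5.1) gives

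$$\langle z-p,z^*\rangle\ge f(z)-f(p)\ge\alpha\|z-p\|.$$

The proofs of Theorems 4.1 and 4.4 now give (i) and (ii). $\square$

*Remark 5.2.* The deduction in [14] uses the maximality and paramonotonicity of $\partial f$, together with the characterization of (5.1) by Burke and Deng [5]. None of these is needed above.
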